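# Maximizing the certified dwell-time in plant-order event-triggered co-design is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint design of a strictly proper output feedback law and a time-regularized triggering rule for a linear plant of order $n_p$. Stability is certified by the matrix inequality of Abdelrahim, Postoyan, Daafouz and Nešić, and the triggering threshold is left free. We ask whether controllers of order $n_p$ are, as in $H_\infty$ control, both sufficient and easy to optimize. They are neither. For multivariable plants, the largest certified dwell-time is NP-hard to approximate within some absolute factor, which is very close to one in our proof. This holds at order $n_p$ and at every order $\lfloor\lambda n_p\rfloor$ with fixed rational $1\le\lambda<2$, whereas at order $2n_p$ the design condition is equivalent to linear matrix inequalities (LMIs). The plant order costs at most a factor 3 on the certified dwell-time and at most a factor 2 on the certified gain, and the factor 2 is sharp. The loss disappears when one matrix of the certificate is made a decision variable.

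## I. Introduction

In event-triggered control, data are sent over a network only when a state-dependent rule asks for it [3]. When the rule only sees an output, transmissions may accumulate in finite time [4]. The remedy of [2] is to disable the rule for $T$ units of time after each transmission. The admissible values of this dwell-time follow from a matrix inequality and from the sampling period bound of [5].

Since $T$ has to meet hardware constraints, it is natural to choose the feedback law so as to maximize it. This co-design problem is posed in [1] for controllers with the dimension of the plant. The authors observe that one term of the inequality resists the change of variables of [10], and they bound it with an extra constraint. The resulting LMIs are only sufficient. The later designs in [6], [7], and in [8] for sporadic measurements, also rely on sufficient conditions.

Taking the order of the plant comes from $H_\infty$ control, where that order loses nothing and makes the problem convex [9], [10]. To our knowledge, it has not been asked whether the same is true here. We show that both properties fail for the certificate used in [1].

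* Its optimization is NP-hard at the plant order, even approximately. It remains so for every fixed rational ratio in $[1,2)$ between the orders of the controller and of the plant. Unless P = NP, no polynomial-time method removes the conservatism of [1].
* The ratio 2 is the threshold: with $2n_p$ states, the problem has an exact LMI description.
* The same LMIs give a plant-order controller whose certified gain is within a factor 2 of the optimum over all orders. This factor cannot be lowered.

We also locate the difficulty. It comes from a single equality between a matrix of the certificate and the controller, which the stability proof does not need.

The closest complexity results concern static output feedback, with bounded gains [11] and, recently, without bounds [12], [13]. There, stabilization itself is hard. Our problem has a single plant and a full-order, unstructured controller, so that stabilization is easy. Obstructions to convexification of an algebraic or topological nature are studied in [14]. On the constructive side, we borrow the nonsymmetric change of variables of [15] and the Lyapunov function of [2], [5].

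Section II fixes the notation and Section III states the problem. Section IV contains the hardness theorem and the LMIs. Section V draws the consequences for the optimization of the dwell-time. Section VI revisits the example of [1], and Section VII concludes. The proofs are collected in the Appendix.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the $H_\infty$ norm. We set $\Sigma(Q):=Q+Q^T$, and $\star$ replaces blocks deduced by symmetry. Hybrid systems are understood as in [18]. We use two classical results.

*Bounded real lemma* (see [9]). A matrix $A$ is Hurwitz with $\|C(sI-A)^{-1}B+D\|_\infty<\gamma$ if and only if some $P=P^T>0$ satisfies $2x^TP(Ax+Be)+|Cx+De|^2-\gamma^2|e|^2<0$ for all $(x,e)\ne0$.

*Set splitting* [19]. A family of three-element subsets of $\{1,\dots,r\}$ is *splittable* if there are signs $\sigma_1,\dots,\sigma_r\in\{\pm1\}$ that are constant on none of these subsets. Deciding splittability is NP-complete.

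## III. Problem statement

Consider the plant and the controller
$$\dot x_p=A_px_p+B_p\hat u,\quad y=C_px_p,\qquad\quad \dot x_c=A_cx_c+B_c\hat y,\quad u=C_cx_c, \tag{1}$$
where $x_p\in\mathbb R^{n_p}$, $x_c\in\mathbb R^{n_c}$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$, and $\hat y,\hat u$ are the last transmitted values. We denote their transfer matrices by $G_p$ and $G_c$, and we write $K=(A_c,B_c,C_c)$. The plant is assumed to be stabilizable and detectable, with $G_p\neq0$.

Let $x=(x_p,x_c)$, $e=(e_y,e_u)=(\hat y-y,\hat u-u)$, and
$$\mathcal A_1=\begin{pmatrix}A_p&B_pC_c\\B_cC_p&A_c\end{pmatrix},\quad \mathcal B_1=\begin{pmatrix}0&B_p\\B_c&0\end{pmatrix},\quad \mathcal C=\operatorname{diag}(C_p,C_c),$$
$$\mathcal A_2=-\mathcal C\mathcal A_1,\qquad \mathcal B_2=-\mathcal C\mathcal B_1=-\begin{pmatrix}0&C_pB_p\\C_cB_c&0\end{pmatrix}.$$
The closed loop of [1] is
$$\begin{aligned}&\dot x=\mathcal A_1x+\mathcal B_1e,\quad \dot e=\mathcal A_2x+\mathcal B_2e,\quad\dot\tau=1&&\text{on }C,\\&(x^+,e^+,\tau^+)=(x,0,0)&&\text{on }D,\end{aligned}\tag{2}$$
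with
$$\begin{aligned}C&=\{\gamma^2|e|^2\le\varepsilon_1|y|^2\ \text{ or }\ \tau\in[0,T]\},\\ D&=\{\gamma^2|e|^2=\varepsilon_1|y|^2,\ \tau\ge T\}\cup\{\gamma^2|e|^2\ge\varepsilon_1|y|^2,\ \tau=T\}.\end{aligned}$$
Stability is certified in [1], [2] by two conditions. First, with $\overline C_p=(C_p\ \ 0)$ and $\varepsilon_1>0$, some $P=P^T>0$ satisfies
$$\begin{pmatrix}\Sigma(P\mathcal A_1)+\mathcal A_2^T\mathcal A_2+\varepsilon_1\overline C_p^T\overline C_p&\star\\\mathcal B_1^TP&-\gamma^2I\end{pmatrix}<0. \tag{3}$$
Second, $0<T<\mathcal T(\gamma,|\mathcal B_2|)$, where
$$\mathcal T(\gamma,L)=\int_0^\infty\frac{d\vartheta}{\gamma(1+\vartheta^2)+2L\vartheta} \tag{4}$$
is the bound of [5] in integral form. It decreases in both arguments. Moreover, $\mathcal T(\gamma,\gamma)=1/\gamma$, $\mathcal T(\gamma,0)=\pi/(2\gamma)$ and $\mathcal T(L\sqrt{1+\eta^2},L)=\arctan(\eta)/(L\eta)$.

We call $K$ *stabilizing* when $\mathcal A_1$ is Hurwitz. With $R:=G_c(I-G_pG_c)^{-1}$, the transfer matrix from $e$ to $(y,u)$ is
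$$H(s):=\mathcal C(sI-\mathcal A_1)^{-1}\mathcal B_1=\begin{pmatrix}G_pR&G_p+G_pRG_p\\R&RG_p\end{pmatrix}. \tag{5}$$
We have $\mathcal A_2(sI-\mathcal A_1)^{-1}\mathcal B_1=-(sH+\mathcal B_2)$. By the bounded real lemma, (3) therefore holds for some $P>0$ and $\varepsilon_1>0$ if and only if $K$ is stabilizing and
$$\gamma>\gamma(K):=\|sH+\mathcal B_2\|_\infty .$$
Let $L(K):=|\mathcal B_2|=\max\{|C_pB_p|,|C_cB_c|\}$. Evaluation at $s=0$ gives
$$L(K)\le\gamma(K),\qquad \|sH\|_\infty\le2\gamma(K). \tag{6}$$
The supremum of the dwell-times certified for $K$ is $T(K):=\mathcal T(\gamma(K),L(K))$. We define
$$T_k:=\sup T(K),\qquad\gamma_k:=\inf\gamma(K),$$
over the stabilizing controllers of order at most $k$, with $k=\infty$ allowed. Section V-A of [1] seeks $T_{n_p}$. Our objective is to determine how hard this quantity is to compute and how far it can be from $T_\infty$.

## IV. Main results

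**Theorem 1.** There exist absolute constants $0<T_-<T_+$ and $0<\gamma_-<\gamma_+$ with the following property. Fix a rational $\lambda\in[1,2)$. Given a controllable and observable plant with rational entries, where $n_p,n_u,n_y$ are part of the input, let $k=\lfloor\lambda n_p\rfloor$. It is NP-hard to distinguish between the cases

(a) $T_k\ge T_+$ and $\gamma_k\le\gamma_-$;

(b) $T_k\le T_-$ and $\gamma_k\ge\gamma_+$. $\square$

In particular, neither $T_{n_p}$ nor $\gamma_{n_p}$ has a polynomial-time approximation scheme, unless P = NP. We have not optimized the constants: the ratios $T_+/T_-$ and $\gamma_+/\gamma_-$ are independent of the dimensions, but extremely close to one.

The proof combines two ingredients. The first is a plant that needs more controller states than it has states.

**Lemma 1.** Let $G_p(s)=b/(s-1)$ with $n_p=1$ and $0<b\le1/2$. Then $\gamma_1\ge4/b$ and $\gamma_2\le2(1+b)^3/b$. $\square$

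Each copy of this plant adds one state to $n_p$, but uses two states of a nearly optimal controller. With enough copies, only $r$ states are left for the rest of the plant. If that rest has $2r$ outputs, the controller must then almost ignore an $r$-dimensional subspace of them. To keep the gain small, this subspace has to stay away from the output directions of every undamped mode. The second ingredient says that finding such a subspace is hard.

**Lemma 2.** Fix $\delta$ such that $1/\delta\ge10$ is an integer. From a family of three-element subsets of $\{1,\dots,r\}$, one can compute in polynomial time rational bases of $r$-dimensional subspaces $\mathcal E_1,\dots,\mathcal E_M\subset\mathbb R^{2r}$ such that:

(i) if the family is splittable, there is an orthogonal projector $\Pi$ of rank $r$ with $|\Pi w|\ge|w|/64$ for all $j$ and all $w\in\mathcal E_j$;

(ii) if a subspace $\mathcal V$ of dimension at least $r$ satisfies $\operatorname{dist}(v,\mathcal E_j)\ge\delta|v|$ for all $j$ and all $v\in\mathcal V$, then the family is splittable. $\square$

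We now isolate the source of the hardness. Given a matrix $\Theta$ of the size of $\mathcal B_2$, and with $\xi:=\mathcal A_1x+\mathcal B_1e$, consider the condition
$$P=P^T>0,\qquad 2x^TP\xi+|\mathcal C\xi+\Theta e|^2-\gamma^2|e|^2<0\quad\forall(x,e)\ne0. \tag{7}$$
It holds for some $P$ if and only if $K$ is stabilizing and $\|sH+\Theta\|_\infty<\gamma$. For $\Theta=\mathcal B_2$, it is equivalent to (3) with a sufficiently small $\varepsilon_1>0$.

Condition (7) can be linearized exactly by taking the velocity $\xi$, and not $x$, as the variable. The decision variables, in boldface, are $\boldsymbol X,\boldsymbol Y,\boldsymbol S\in\mathbb R^{n_p\times n_p}$, which need not be symmetric, $\boldsymbol N\in\mathbb R^{n_u\times n_p}$ and $\boldsymbol Z\in\mathbb R^{n_p\times n_y}$. Let
$$\boldsymbol E=\begin{pmatrix}\boldsymbol X&I\\\boldsymbol S&\boldsymbol Y\end{pmatrix},\quad \boldsymbol F=\begin{pmatrix}0&B_p\\\boldsymbol Z&\boldsymbol YB_p\end{pmatrix},\quad \boldsymbol G=\begin{pmatrix}C_p\boldsymbol X&C_p\\\boldsymbol N&0\end{pmatrix}.$$

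**Theorem 2.** Let $\gamma>0$ and $\Theta$ be given. Condition (7) holds for a controller of some order if and only if the following is feasible:
$$\boldsymbol P:=\begin{pmatrix}A_p\boldsymbol X+B_p\boldsymbol N&A_p\\A_p^T&\boldsymbol YA_p+\boldsymbol ZC_p\end{pmatrix}=\boldsymbol P^T>0,\qquad \begin{pmatrix}\Sigma(\boldsymbol E)&\star&\star\\-\boldsymbol F^T&-\gamma^2I&\star\\\boldsymbol G&\Theta&-I\end{pmatrix}<0. \tag{8}$$
In that case $V:=\boldsymbol S-\boldsymbol Y\boldsymbol X$ can be taken invertible, and (7) holds for the plant-order controller
$$A_c=V^{-1}\big(A_p^T-\boldsymbol YA_p\boldsymbol X-\boldsymbol YB_p\boldsymbol N-\boldsymbol ZC_p\boldsymbol X\big),\quad B_c=V^{-1}\boldsymbol Z,\quad C_c=\boldsymbol N. \tag{9}$$
$\square$

The constraints (8) are also affine in $\gamma^2$ and $\Theta$. Hence the only nonconvex part of the problem of [1] is the equality $\Theta=\mathcal B_2$.

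## V. Optimization problems

The equality $\Theta=\mathcal B_2$ can be enforced with additional states, enforced at a bounded cost, or dropped.

### A. Keeping the certificate

Given $L\ge0$, consider the convex constraint
$$\Theta=-\begin{pmatrix}0&C_pB_p\\\boldsymbol Q&0\end{pmatrix},\qquad|\Theta|\le L, \tag{10}$$
where $\boldsymbol Q\in\mathbb R^{n_u\times n_y}$ is a new decision variable.

**Theorem 3.** For $\gamma>0$ and $L\ge0$, the following are equivalent.

(i) A stabilizing controller of some order satisfies $\gamma(K)<\gamma$ and $L(K)\le L$.

(ii) The constraints (8), (10) are feasible.

(iii) Item (i) holds with an order at most $n_p+\min\{n_p,n_u,n_y\}$.

When they hold, the plant-order controller (9) satisfies $\gamma(K)<2\gamma$ and $T(K)\ge\mathcal T(\gamma,L)/3$. $\square$

Theorem 3, together with Lemma 1 as $b\to0$, gives the price of the plant order.

**Corollary 1.** For every plant as in Section III,
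$$\gamma_{2n_p}=\gamma_\infty,\qquad T_{2n_p}=T_\infty,\qquad \gamma_{n_p}\le2\gamma_\infty,\qquad T_{n_p}\ge T_\infty/3 .$$
The constant 2 in the third relation cannot be lowered, even for scalar plants. $\square$

Thus $\gamma_{2n_p}^2$ is the value of one semidefinite program, and $T_{2n_p}$ is obtained from such programs by a search over the scalar $L$.

The LMIs of [1] offer no comparable guarantee. Their inequality (9) implies $(\mathcal A_1+I)^TP(\mathcal A_1+I)<P$ for some $P>0$. It is therefore infeasible if, for instance, the plant has an uncontrollable mode at $-3$.

### B. Relaxing the certificate

The stability proof of [2] still works when $\Theta\neq\mathcal B_2$. Letting the bound on $\dot e$ depend on $e$ in this way is not new, see e.g. [17]. For $\Theta=0$, one finds the constant $\pi/2$ of [16].

**Proposition 1.** Suppose that (7) holds. Let $0<T<\mathcal T(\gamma,|\Theta|)$, and let $\varepsilon_1>0$ be so small that the quadratic form in (7) remains negative definite after adding $\varepsilon_1|y|^2$. Then there are $c_1,c_2>0$ such that every solution to (2) satisfies
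$$|x(t,j)|\le c_1\exp(-c_2(t+j))\,|(x(0,0),e(0,0))| .\qquad\square$$

By Theorems 2 and 3, every dwell-time $T<T_\infty$ can thus be achieved by a plant-order controller obtained from (8). This does not contradict Theorem 1, because (3) may fail to certify that dwell-time for that controller.

## VI. Illustrative example

The plant used in [1], taken from [4], is $G_p=N_p/D_p$ with $N_p=4s-1$ and $D_p=s^2-3s+2$. To keep the computations checkable, we select by hand the plant-order controller
$$G_c=-N_c/D_c,\qquad N_c=8s-3.1,\qquad D_c=s^2+9s-1.5,$$
which is not claimed to be optimal. The closed-loop polynomial $\chi=s^4+6s^3+5.5s^2+2.1s+0.1$ is Hurwitz, and
$$H=\frac1\chi\begin{pmatrix}-N_pN_c&N_pD_c\\-D_pN_c&-N_pN_c\end{pmatrix}.$$
Let $H_y$ be the first row of $H$ and $|\cdot|_F$ the Frobenius norm. At $s=\mathrm i\omega$, with $q=\omega^2$,
$$|\chi|^2\big(150-|sH|_F^2-0.1|H_y|^2\big)=70q^4+25.79q^3-308.97q^2+402.814q+0.314 .$$
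This is positive, since $70q^4+400q\ge420q^2$ by the inequality of arithmetic and geometric means. It also has the same degree as $|\chi|^2$. By the bounded real lemma, Proposition 1 applies with $\Theta=0$, $\gamma^2=150$ and $\varepsilon_1=0.1$.

| Design | Dwell-time $T$ | $\gamma^2/\varepsilon_1$ |
|---|---|---|
| [1], largest dwell-time | 0.0114 | $5.1\times10^{10}$ |
| [1], largest threshold | 0.0109 | 8049 |
| Proposition 1 | 0.128 | 1500 |

The dwell-time is eleven times larger, and the rule tolerates larger errors. Under the original certificate (3), the same controller has $L(K)=8$ and $\gamma(K)\le8+\sqrt{150}$, which gives $T(K)>0.06$.

## VII. Conclusion

For the certificate (3), optimal co-design is NP-hard for every fixed rational order ratio in $[1,2)$, and it has an exact LMI description at ratio 2. The plant order costs a factor 2 on the certified gain in the worst case. These statements concern the certificate, and not the largest dwell-time for which (2) is actually stable. The best approximation factor attainable in polynomial time remains open.

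## Appendix

**Proof of Lemma 1.** A first-order controller has $G_c=-\kappa/(s+a)$. The closed-loop polynomial is $\chi=s^2+(a-1)s+\chi_0$ with $\chi_0=b\kappa-a$, so stability means $a>1$ and $\kappa>a/b$. The $(2,1)$ entry of $sH+\mathcal B_2$ is $sR+\kappa=\kappa(as+\chi_0)/\chi$. At $s=\mathrm i\sqrt{\chi_0}$, its modulus is at least
$$\frac{\kappa a}{a-1}>\frac{a^2}{b(a-1)}\ge\frac4b .$$

For the upper bound, let
$$\chi(s)=(s+b)(s+1)(bs+1),\qquad G_c(s)=-\frac{\chi(1)\,(s-1)}{b\,(\chi(s)-\chi(1))}.$$
After cancelling $s-1$, this controller has order two and $C_cB_c=0$. The closed-loop polynomial is proportional to $\chi$. Moreover, $G_pR=-\chi(1)/\chi$ and $R=-\chi(1)(s-1)/(b\chi)$.

On the imaginary axis, the diagonal entries of $sH+\mathcal B_2$ are thus bounded by $\chi(1)$, and the $(2,1)$ entry by $\chi(1)/b$. The $(1,2)$ entry equals $G_p(1+sG_pR)$ and is bounded by $b(1+\chi(1))\le\chi(1)/b$. Hence $\gamma(K)\le\chi(1)(1+1/b)=2(1+b)^3/b$. $\square$

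**Proof of Lemma 2.** Let $\mathbf 1_F\in\mathbb R^r$ be the indicator vector of a set $F$. We call *tests* the following triples $(c,d,\mathcal S)$:

* $(\mathbf 1_{\{i\}},\mathbf 1_{\{i\}},\{\pm1\})$ for every $i$;
* $(\mathbf 1_{\{i\}},\mathbf 1_{\{i'\}},\{0\})$ for all $i\ne i'$;
* $(\mathbf 1_F,\mathbf 1_F,\{\pm1\})$ for every $F$ in the family.

The list $\mathcal E_1,\dots,\mathcal E_M$ consists of $\{0\}\times\mathbb R^r$ and of the subspaces
$$\mathcal E(c,d,t)=\{(\ell c,\zeta):\ \ell\in\mathbb R,\ d^T\zeta=\ell t\},$$
for every test and every $t\in\delta\mathbb Z$ with $|t|\le3/\delta$ and $\operatorname{dist}(t,\mathcal S)\ge1/10$. All have dimension $r$, and their number is polynomial because $\delta$ is fixed.

(i) Let $X=\operatorname{diag}(\sigma_i)$ for splitting signs $\sigma_i$, so that $d^TXc\in\mathcal S$ for every test. Let $\Pi$ be the orthogonal projector whose kernel is the graph of $X$. Since $X$ is orthogonal, $|\Pi(\xi,\zeta)|=|\zeta-X\xi|/\sqrt2$. This settles the case of $\{0\}\times\mathbb R^r$.

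For $w=(\ell c,\zeta)\in\mathcal E(c,d,t)$, put $h=|\zeta-\ell Xc|$. From $d^T(\zeta-\ell Xc)=\ell(t-d^TXc)$, we get $|\ell c|\le10|c||d|h\le30h$. Therefore $|w|\le(30\sqrt2+1)h\le64|\Pi w|$.

(ii) The condition for $\{0\}\times\mathbb R^r$ shows that $\mathcal V$ is the graph of a matrix $X$ with $|X|\le1/\delta$. Take a test, and let $t$ be a point of $\delta\mathbb Z$ closest to $d^TXc$. Then $|t|\le3/\delta$. The vector $(c,Xc)\in\mathcal V$ has norm at least one and lies within $\delta/2$ of $\mathcal E(c,d,t)$. This subspace is therefore not in the list, and
$$\operatorname{dist}(d^TXc,\mathcal S)\le1/10+\delta/2\le0.15 .$$
Let $\sigma_i$ be the sign of $X_{ii}$. If these signs were constant on some $F$, the first two kinds of tests would give $|\mathbf 1_F^TX\mathbf 1_F|\ge3-9\times0.15=1.65$. The third kind gives $|\mathbf 1_F^TX\mathbf 1_F|\le1.15$, a contradiction. $\square$

**Proof of Theorem 1.** Fix the absolute constants
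$$\alpha=2^{-6},\quad\Gamma=2^{21},\quad\delta=\frac1{8\Gamma},\quad\eta=\frac1{32\Gamma^2},\quad b=\frac{\eta^2}{16},\quad p=\frac{b\Gamma}2,$$
$$\gamma_-=\Gamma(1+b)^3,\quad\gamma_+=\Gamma\sqrt{1+\eta^2},\quad T_+=\frac1{\gamma_-},\quad T_-=\frac{\arctan\eta}{\Gamma\eta}.$$
We have $(1+b)^3<1+\eta^2/4$, while $\sqrt{1+\eta^2}$ and $\eta/\arctan\eta$ are both at least $1+\eta^2/4$. Hence $\gamma_-<\gamma_+$ and $T_-<T_+$.

*Step 1: the plant.* Given an instance of set splitting, let $\Pi_j$ be the orthogonal projector onto the subspace $\mathcal E_j$ of Lemma 2, and let $\omega_j=1+j/M$. Define $G_p=\operatorname{diag}(G_1,G_2,G_3)$ by
$$G_1=\frac{2p^2}{\Gamma(s-p)}I_m,\qquad G_2=\frac1{\Gamma^2M^2}\sum_{j=1}^M\frac{s}{s^2+\omega_j^2}\,\Pi_j,\qquad G_3=\frac{\Gamma}{s+\Gamma^3/p}.$$
Rational rank factorizations of the $\Pi_j$ give, in polynomial time, a minimal rational realization of order $n_p=m+2rM+1$. The role of $G_3$ is to ensure $|C_pB_p|=\Gamma$.

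The integer $\lfloor\lambda(m+2rM+1)\rfloor-2m$ is at least $r$ for $m=1$. It changes by $0$ or $-1$ when $m$ increases by one, and it is nonpositive once $m\ge\lambda(2rM+1)/(2-\lambda)$. We can thus choose a polynomially bounded $m$ such that
$$k=\lfloor\lambda n_p\rfloor=2m+r .$$

*Step 2: a splittable family gives case (a).* We use a block-diagonal controller, for which $\gamma(K)$ is the largest of the values for the three blocks.

Each channel of $G_1$ is the plant of Lemma 1 with $s$ replaced by $s/p$. This substitution multiplies $\gamma(K)$ by $p$. So $2m$ states give a value at most $2p(1+b)^3/b=\gamma_-$. The block $G_3$ is left uncontrolled, which gives $\|sG_3-\Gamma\|_\infty=\Gamma$.

For $G_2$, we use the controller $-\Pi/(s+1)$ of order $r$, with $\Pi$ from Lemma 2(i). In the rest of this step, $H$ refers to this block. The loop equations are
$$y=G_2(u+e_u),\qquad u=-\Pi(y+e_y)/(s+1).$$
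Let $s=\mathrm i\omega$, $0\le\omega\le3$, be a pole of neither $G_2$ nor $H$, and let $|e|=1$. Then $|u|\le|y|+1$. Suppose that $|y|\ge2$, so that $|u+e_u|\le2|y|$. Let $\omega_j$ be a frequency closest to $\omega$. For $l\neq j$, we have $|s/(s^2+\omega_l^2)|\le1/|\omega-\omega_l|\le2M$. Hence $y$ is within $4|y|/\Gamma^2\le\alpha|y|/4$ of the complexification of $\mathcal E_j$, and Lemma 2(i) gives $|\Pi y|\ge\alpha|y|/2$.

Since $G_2(\mathrm i\omega)$ is skew-Hermitian, $\operatorname{Re}\,y^*(u+e_u)=0$. This yields $|\Pi y|^2\le2(1+\omega^2)|y|\le20|y|$. In all cases, therefore, $|y|\le80/\alpha^2$, and $|sH|\le480/\alpha^2+3$.

For $\omega\ge3$, both $G_2$ and the controller have norm at most $1/\omega$, so that $|sH|\le\omega/(\omega-1)\le3/2$. These estimates bound $H$ on the imaginary axis, so it has no pole there.

If $\operatorname{Re}s>0$ and $e=0$, positive realness of $G_2$ gives
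$$0\le\operatorname{Re}\,y^*u=-|\Pi y|^2\operatorname{Re}\frac1{s+1},$$
so that $u=y=0$. The loop equations are thus uniquely solvable, and $H$ has no pole in the open right half-plane. As both realizations are minimal, the loop is stable. Since $|\mathcal B_2|=1$, the value for this block is at most $480/\alpha^2+4\le\Gamma$.

The whole controller has order $2m+r$ and satisfies $\gamma(K)\le\gamma_-$. By (6), $T(K)\ge1/\gamma_-=T_+$.

*Step 3: constraints on a good controller.* Conversely, let $K$ be any stabilizing controller of order at most $2m+r$ with $\gamma(K)\le\gamma_+$. No structure is assumed. In Steps 3 to 5, we show that the family is splittable. By (6), $\|sH\|_\infty\le3\Gamma$.

Put $s=p(1+z)/(1-z)$ and
$$f(z):=\frac{sR(s)}\Gamma=\sum_{l\ge0}f_lz^l,\qquad\theta:=\frac{C_cB_c}\Gamma .$$
The function $f-\theta$ is the $(2,1)$ block of $(sH+\mathcal B_2)/\Gamma$. It is analytic and bounded by $\sqrt{1+\eta^2}$ on the unit disc. By Parseval's identity,
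$$(f_0-\theta)(f_0-\theta)^T+\sum_{l\ge1}f_lf_l^T\le(1+\eta^2)I. \tag{11}$$
In particular, $|f_1|\le3/2$. We also have $|f_0|\le\|sH\|_\infty/\Gamma\le3$.

Let $J=(I_m\ \ 0)^T$ select the channels of $G_1$. All the blocks of (5) are analytic at $s=p$. This forces $J^TR(p)=0$, $R(p)J=0$ and $J^TR'(p)J=-\frac{\Gamma}{2p^2}I$, that is,
$$J^Tf_0=0,\qquad f_0J=0,\qquad J^Tf_1J=-I. \tag{12}$$
Write $J^Tf_1=-J^T+\Delta$. Then $\Delta J=0$ and $J^Tf_1f_1^TJ=I+\Delta\Delta^T$. Multiplying (11) by $J^T$ on the left and by $J$ on the right, we obtain
$$|J^T\theta|,\ \ |\Delta|,\ \ |J^Tf_2|,\ \ |J^Tf_3|\ \le\ \eta. \tag{13}$$

*Step 4: an almost ignored subspace.* We identify $\mathbb R^{2r}$ with the channels of $G_2$. For $a_0,a_1\in\mathbb R^m$ and $v\in\mathbb R^{2r}$, let
$$\psi(s)=(s+p)Ja_0+(s-p)(Ja_1+v)=:s\psi_1+\psi_0 .$$
Then
$$G_c\psi=C_cB_c\psi_1+C_c(sI-A_c)^{-1}(A_cB_c\psi_1+B_c\psi_0).$$
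The condition $A_cB_c\psi_1+B_c\psi_0=0$ consists of at most $2m+r$ linear equations in $2m+2r$ unknowns. Its solutions form a space $\mathcal N$ of dimension at least $r$. Take $(a_0,a_1,v)\in\mathcal N$ and set
$$w=\theta\psi_1/2,\qquad g=J^Tw,\qquad\nu=|a_0|+|a_1|+|v| .$$
By (13), $|g|\le\eta\nu/2$. Since $G_c\psi=2\Gamma w$, the definition of $R$ gives
$$R\,(\psi-2\Gamma G_pw)=2\Gamma w. \tag{14}$$
Multiplying by $s(1-z)/(2p\Gamma)$, we get
$$f(z)\Big[Ja_0+z(Ja_1+v)-\frac{(1-z)^2}zJg-\rho(z)w\Big]=(1+z)w, \tag{15}$$
where $\rho(z)=\frac{(1-z)\Gamma}p\operatorname{diag}(0,G_2,G_3)=\rho_0+\rho_1z+\cdots$.

For $|z|\le1/2$, we have $|s|\le3p$ and $\operatorname{Re}s>0$. Hence $|G_2|,|G_3|\le4p/\Gamma^2$ and $|\rho(z)|\le6/\Gamma$. Cauchy's estimates give $|\rho_0|,|\rho_1|\le1/12$. Note also that $J^T\rho=0$.

The bracket in (15) expands as $-Jg/z+\ell_0+\ell_1z+\cdots$, with
$$\ell_0=J(a_0+2g)-\rho_0w,\qquad\ell_1=J(a_1-g)+v-\rho_1w .$$
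In view of (12), the coefficient of $z^0$ in (15) reads $w=-f_1Jg-f_0\rho_0w$. Thus $|w|\le\frac32|g|+\frac14|w|$, so that $|w|\le2|g|\le\eta\nu$. It follows that $|\ell_0|,|\ell_1|\le2\nu$.

The coefficients of $z$ and $z^2$, multiplied by $J^T$, read
$$a_0=-3g+\Delta\ell_0-J^Tf_2Jg,\qquad a_1=g+\Delta\ell_1+J^Tf_2\ell_0-J^Tf_3Jg .$$
By (13), $|a_0|\le4\eta\nu$ and $|a_1|\le5\eta\nu$. Consequently $\nu\le2|v|$, and
$$|a_0|+|a_1|\le18\eta|v|,\qquad|w|\le2\eta|v|. \tag{16}$$
The map $(a_0,a_1,v)\mapsto v$ is therefore injective on $\mathcal N$. Its image $\mathcal V$ has dimension at least $r$.

*Step 5: $\mathcal V$ stays away from the modes.* By (5) and (14), $H_{11}\psi=2\Gamma H_{12}w$. We evaluate this identity at $s=\mathrm i\omega_j$, where $|H|\le3\Gamma$ and $|s+p|=|s-p|\ge1$. With (16), we obtain, for every $v\in\mathcal V$,
$$|H_{11}(\mathrm i\omega_j)v|\le3\Gamma(18\eta+4\Gamma\eta)|v|\le|v|/2 .$$
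On the other hand, $(I+H_{11})G_p=H_{12}$ has no pole at $\mathrm i\omega_j$, where the residue of $G_p$ is a nonzero multiple of $\Pi_j$. So $I+H_{11}(\mathrm i\omega_j)$ vanishes on $\mathcal E_j$, and
$$|v|/2\le|(I+H_{11}(\mathrm i\omega_j))v|\le4\Gamma\operatorname{dist}(v,\mathcal E_j).$$
Hence $\operatorname{dist}(v,\mathcal E_j)\ge\delta|v|$, and the family is splittable by Lemma 2(ii).

*Step 6: conclusion.* If the family is not splittable, every stabilizing controller of order at most $k$ has $\gamma(K)>\gamma_+$. It also has $L(K)\ge|C_pB_p|=\Gamma$, so that $T(K)\le\mathcal T(\gamma_+,\Gamma)=T_-$. This is case (b). $\square$

**Proof of Theorem 2.** For a controller of any order and any matrices $X,Y,U,V$ of suitable sizes, let
$$\Phi=\begin{pmatrix}X&I\\U&0\end{pmatrix},\quad\Psi^T=\begin{pmatrix}I&0\\Y&V\end{pmatrix},\quad S=YX+VU,\quad N=C_cU,\quad Z=VB_c .$$
Then $\Psi^T\Phi=\boldsymbol E$, $\Psi^T\mathcal B_1=\boldsymbol F$, $\mathcal C\Phi=\boldsymbol G$ and
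$$\Psi^T\mathcal A_1\Phi=\begin{pmatrix}A_pX+B_pN&A_p\\YA_pX+YB_pN+ZC_pX+VA_cU&YA_p+ZC_p\end{pmatrix}. \tag{17}$$
Suppose that $P\Phi=\mathcal A_1^T\Psi$ and $\xi=\Phi\zeta$. Then $x^TP\xi=(\Phi\zeta-\mathcal B_1e)^T\Psi\zeta$, and the quadratic form in (7) equals
$$2\zeta^T\boldsymbol E\zeta-2\zeta^T\boldsymbol Fe+|\boldsymbol G\zeta+\Theta e|^2-\gamma^2|e|^2. \tag{18}$$
By a Schur complement, the second inequality in (8) states that (18) is negative definite.

*Sufficiency.* The variable $S$ only enters a strict inequality, so we can perturb it to make $V=S-YX$ invertible. Take $U=I$ and the controller (9). Then $\Phi$ is invertible, and (17) equals $\boldsymbol P>0$, so $\mathcal A_1$ is invertible too. The matrix $P=\Phi^{-T}\boldsymbol P\Phi^{-1}$ is positive definite and satisfies $P\Phi=\Phi^{-T}\boldsymbol P^T=\mathcal A_1^T\Psi$. As $(x,e)\mapsto(\zeta,e)$ is a bijection, (7) follows.

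*Necessity.* Let (7) hold, so that $\mathcal A_1$ is Hurwitz. With $J_p=(I_{n_p}\ \ 0)^T$, define
$$\Phi=\big(P^{-1}\mathcal A_1^TJ_p\ \ \ J_p\big),\qquad\Psi=\big(J_p\ \ \ \mathcal A_1^{-T}PJ_p\big).$$
These matrices have the above form, and $P\Phi=\mathcal A_1^T\Psi$.

We may assume that $\Phi$ is injective. Indeed, let $W=\mathcal A_1^TJ_p$, append $n_p$ decoupled states $\dot x'=-x'$ to the controller, and replace $P^{-1}$ by $\left(\begin{smallmatrix}P^{-1}&\epsilon W\\\epsilon W^T&I\end{smallmatrix}\right)$. For small $\epsilon>0$, (7) still holds, and the last rows of the new $U$ form the invertible matrix $\epsilon W^TW$.

Now (17) equals $\Phi^TP\Phi$, which is symmetric and positive definite. This is the first constraint in (8). Given $(\zeta,e)\ne0$, we apply (7) with $x=\mathcal A_1^{-1}(\Phi\zeta-\mathcal B_1e)$. Since $(x,e)\neq0$, (18) is negative. $\square$

**Proof of Theorem 3.** Clearly (iii) implies (i). Item (i) implies (ii) by Theorem 2 with $\Theta=\mathcal B_2$.

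Assume (ii). The controller (9) is stabilizing and satisfies $\|sH+\Theta\|_\infty<\gamma$. Letting $s\to\infty$ gives $|\Theta-\mathcal B_2|<\gamma$. Hence $\gamma(K)<2\gamma$ and $L(K)<L+\gamma$. Since $2\vartheta\le1+\vartheta^2$,
$$2\gamma(1+\vartheta^2)+2(L+\gamma)\vartheta\le3\big(\gamma(1+\vartheta^2)+2L\vartheta\big),$$
and (4) gives $T(K)\ge\mathcal T(\gamma,L)/3$.

It remains to prove (iii). Let $\Pi_y$ and $\Pi_u$ be the orthogonal projectors onto the ranges of $C_p$ and $B_p^T$. Replace $B_c$, $C_c$, $Q$ by $B_c\Pi_y$, $\Pi_uC_c$, $\Pi_uQ\Pi_y$. This leaves $\mathcal A_1$ unchanged and multiplies $H$ and $\Theta$ on both sides by $\operatorname{diag}(\Pi_y,\Pi_u)$. The bounds $\|sH+\Theta\|_\infty<\gamma$ and $|\Theta|\le L$ are preserved, and $Q-C_cB_c$ now has rank at most $\min\{n_p,n_u,n_y\}$.

Add a minimal realization of $(Q-C_cB_c)/(s+\kappa)$ in parallel with the controller. The new controller $K_\kappa$ has the order required in (iii), and its matrix $\mathcal B_2$ equals $\Theta$, so that $L(K_\kappa)\le L$. Below, $H$ and $\mathcal B_2$ still refer to the controller before this addition.

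Let $F_\kappa=(\mathcal B_2-\Theta)/(s+\kappa)$. As $\kappa\to\infty$, $\|F_\kappa\|_\infty\to0$. By the small-gain theorem, $K_\kappa$ is stabilizing for large $\kappa$, with
$$I+H_\kappa=(I+H)\big(I-F_\kappa(I+H)\big)^{-1}.$$
In the Neumann expansion of $H_\kappa-H-F_\kappa$, every term contains a factor $F_\kappa$ and a further factor $H$ or $F_\kappa$. Since $\|sH\|_\infty$ and $\|sF_\kappa\|_\infty$ are bounded, $\|s(H_\kappa-H-F_\kappa)\|_\infty\to0$. Therefore, in the $H_\infty$ norm,
$$sH_\kappa+\Theta=\frac\kappa{s+\kappa}(sH+\Theta)+\frac s{s+\kappa}(sH+\mathcal B_2)+o(1).$$
The second term tends to zero because $sH+\mathcal B_2$ is strictly proper. Thus $\limsup_{\kappa\to\infty}\gamma(K_\kappa)\le\|sH+\Theta\|_\infty<\gamma$. $\square$

**Proof of Proposition 1.** Let $L=|\Theta|$ and $w=\mathcal C\xi+\Theta e$, so that $\dot e=\Theta e-w$ along flows. Since $T<\mathcal T(\gamma,L)$, the equation
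$$\phi'=-\gamma(1+\phi^2)-2L\phi,\qquad\phi(T)=0,$$
has a finite nonnegative solution on $[0,T]$. We extend it by zero for $\tau>T$, and we set $\mathcal U=x^TPx+\gamma\phi(\tau)|e|^2$.

For $\tau<T$,
$$\tfrac d{dt}\big(\gamma\phi|e|^2\big)\le-\gamma^2(1+\phi^2)|e|^2+2\gamma\phi|e||w|\le|w|^2-\gamma^2|e|^2 .$$
For $\tau>T$, this derivative is zero, and $0\le\varepsilon_1|y|^2-\gamma^2|e|^2$ on $C$. Hence, for almost all times during flows,
$$\dot{\mathcal U}\le2x^TP\xi+|w|^2+\varepsilon_1|y|^2-\gamma^2|e|^2\le-c\,\mathcal U$$
for some $c>0$. Jumps do not increase $\mathcal U$, and the dwell-time gives $j\le1+t/T$. The stated bound follows. $\square$
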